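\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\VoI}{\mathrm{VoI}}
\newcommand{\pair}[2]{\langle #1 \mid #2 \rangle}

\title{Least Squares Show That More Valuable Information\\
Means Separable Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Lara has shown that one expected utility maximizer values information more
than another exactly when her set of utility acts is the Minkowski sum of the
other's set and a third one. We give a short proof of his theorem, with all
five of its equivalent conditions. The proof rests on one fact: if a concave
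utility target can be met at each belief by some act, then a single act meets
it at all beliefs. That act is found by minimizing the mean squared shortfall.
Two applications of this fact produce the Minkowski sum, one act at a time.
We need no separation theorem, no representation of convex functions as support
functions, and no proof that a Minkowski sum is closed.
\end{abstract}

\section{Introduction}

A traveller must choose a coat before knowing the weather, so a forecast is
worth something to him. A second traveller must choose a coat, with the same
tastes, and also a pair of shoes; she adds up the two utilities. Every forecast
is worth at least as much to her as to him. Is a second, separate choice the
only way to make every forecast more valuable?

It has long been known that information is more valuable to one decision-maker
(DM) than to another if and only if the difference of their value functions is
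convex \cite[Proposition~0]{JO84}, \cite[Theorem~3.1]{Whi24}.
De Lara \cite[Theorem~9]{DL25} turned this into a condition on the decision
problems themselves, and answered the question in the affirmative: the two sets
$M$ and $L$ of utility acts must satisfy $M=L+T$ for a third such set~$T$.
His proof builds a correspondence between sets and convex functions, and carries
an identity between functions back to sets. His later note \cite{DL26} is
shorter, but stops at the identity between functions.

We prove the full theorem of \cite{DL25} without that correspondence. We take
one act of the second traveller, and we find its ``coat'' part by solving a
least squares problem over the acts of the first. What is left over is the
``shoes'' part. If this failed, the residuals of the least squares problem would
describe a forecast that the first traveller values more than the second.

Sect.~\ref{sec:setting} gives the definitions. Sect.~\ref{sec:main} states the
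theorem and proves its difficult implication. Sect.~\ref{sec:literature}
compares the argument with earlier ones, and Sect.~\ref{sec:conclusion} sums up.
The Appendix closes the cycle of implications and records an optional variant
of the key step.

\section{Decision-makers and information}
\label{sec:setting}

The setting is that of \cite{DL25}. We describe decision-makers
in~\S\ref{sec:DM}, and the value that they give to information
in~\S\ref{sec:VoI}.

\subsection{Utility acts, beliefs and decision-makers}
\label{sec:DM}

The states of nature form a nonempty finite set~$\KK$. A \emph{utility act} is a
vector $x\in\RR^\KK$, and a \emph{belief} is a point~$p$ of the probability
simplex $\Delta\subset\RR^\KK$, whose vertices we write $\delta_k$, $k\in\KK$.
Expected utility is $\pair{x}{p}=\sum_k x_kp_k$. The \emph{value function} of a
set $G\subset\RR^\KK$ is
\[
  \sigma_G(p)=\sup_{g\in G}\pair{g}{p}\,,\qquad p\in\Delta\,.
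\]
Inequalities between vectors hold coordinatewise, and inequalities between
functions hold on~$\Delta$.

\begin{definition}
A \emph{c-utility act set}, or \emph{decision-maker}, is a closed convex set
$G\subset\RR^\KK$ which is comprehensive (if $x\le g$ and $g\in G$, then
$x\in G$) and whose value function is finite and continuous
on~$\Delta$.\footnote{Finiteness implies continuity, as noted in \cite{DL25}.
Here is a direct check. The function $\sigma_G$ is lower semicontinuous, being a
supremum of linear functions. Let $C=\max_k\sigma_G(\delta_k)$, so that
$g_k-C\le0$ for all $g\in G$ and $k\in\KK$. If $0<\lambda<1$, every belief $p'$
close enough to~$p$ satisfies $p'\ge\lambda p$, hence
$\sigma_G(p')-C\le\lambda(\sigma_G(p)-C)$. Letting $\lambda\to1$ gives upper
semicontinuity.}
\end{definition}

Such a set is nonempty. It is also bounded above, because
\begin{equation}
  g_k\le\sigma_G(\delta_k)<+\infty\,,\qquad\forall g\in G\,,\ \forall k\in\KK\,.
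  \label{eq:above}
\end{equation}
The \emph{Minkowski sum} of two nonempty sets is
$L+T=\{l+t\mid l\in L,\ t\in T\}$. Maximizing separately over $l$ and $t$ gives
\begin{equation}
  \sigma_{L+T}=\sigma_L+\sigma_T\,.
  \label{eq:sum}
\end{equation}
The \emph{star-difference} of $M$ and $L$ is
\begin{equation}
  M\sim L=\{t\in\RR^\KK\mid t+L\subset M\}=\bigcap_{l\in L}(M-l)\,.
  \label{eq:star}
\end{equation}

\subsection{Information structures and their value}
\label{sec:VoI}

Let $(\Omega,\mathcal F,\PP)$ be a probability space with at least one event of
probability strictly between $0$ and~$1$.\footnote{This is tacit in \cite{DL25},
and it cannot be dropped. Without such an event, all information structures are
almost surely constant, so that Items~\ref{it:strong} and~\ref{it:weak} of
Theorem~\ref{th:main} hold for every pair of DMs.}
An \emph{information structure} is a random variable $\qq\colon\Omega\to\Delta$.
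An information structure $\qq^\flat$ is a \emph{garbling} of another
one~$\qq^\sharp$ if $\qq^\flat=\EE[\qq^\sharp\mid\mathcal G]$ almost surely, for
some $\sigma$-algebra $\mathcal G\subset\mathcal F$. For a DM~$G$, the
\emph{value of information} and the \emph{relative value of information} are the
real numbers
\[
  \VoI_G(\qq)=\EE[\sigma_G(\qq)]-\sigma_G(\EE[\qq])\,,\qquad
  \VoI_G(\qq^\sharp/\qq^\flat)
  =\EE[\sigma_G(\qq^\sharp)]-\EE[\sigma_G(\qq^\flat)]\,.
\]

\begin{definition}
DM~$M$ \emph{values information weakly more} than DM~$L$ if
$\VoI_M(\qq)\ge\VoI_L(\qq)$ for every information structure~$\qq$. She
\emph{values information strongly more} if
$\VoI_M(\qq^\sharp/\qq^\flat)\ge\VoI_L(\qq^\sharp/\qq^\flat)$ whenever
$\qq^\flat$ is a garbling of~$\qq^\sharp$.
\end{definition}

\section{More valuable information by least squares}
\label{sec:main}

We state the theorem in~\S\ref{sec:statement}. We prove our only tool
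in~\S\ref{sec:target}, and we apply it twice in~\S\ref{sec:split} to obtain the
Minkowski sum.

\subsection{Statement of the characterization}
\label{sec:statement}

\begin{theorem}[{\cite[Theorem~9]{DL25}}]
\label{th:main}
For c-utility act sets $M$ and $L$, these five conditions are equivalent.
\begin{enumerate}
\item\label{it:strong} $M$ values information strongly more than $L$.
\item\label{it:weak} $M$ values information weakly more than $L$.
\item\label{it:convex} $\sigma_M-\sigma_L$ is convex on $\Delta$.
\item\label{it:sum} $M=L+T$ for some c-utility act set $T$.
\item\label{it:star} $M\sim L$ is a c-utility act set, and $M=L+(M\sim L)$.
\end{enumerate}
\end{theorem}

We follow the cycle
$\ref{it:strong}\Rightarrow\ref{it:weak}\Rightarrow\ref{it:convex}
\Rightarrow\ref{it:star}\Rightarrow\ref{it:sum}\Rightarrow\ref{it:strong}$.
The substance lies in passing from Item~\ref{it:convex} to the equality of sets
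in Item~\ref{it:star}, which we do now. The remaining verifications are
in~\S\ref{sec:cycle}.

\subsection{A single act meets a concave target}
\label{sec:target}

Think of $h(p)$ as a level of expected utility to be reached under the
belief~$p$.

\begin{proposition}
\label{pr:target}
Let $G$ be a c-utility act set, and let $h\colon\Delta\to\RR$ be continuous and
concave, with $h\le\sigma_G$. Then $h\le\pair{g}{\cdot}$ for some $g\in G$.
\end{proposition}

\begin{proof}
Let $\mu$ be a probability on the countable set of beliefs with rational
coordinates, giving positive mass to each of them. Define the \emph{shortfall}
of an act $x\in\RR^\KK$, and its mean square, by
\[
  s_x(p)=\max\{0,\,h(p)-\pair{x}{p}\}\,,\qquad
  \Phi(x)=\int s_x(p)^2\,d\mu(p)\,.
\]
As $r\mapsto\max\{0,r\}^2$ is of class $C^1$ and $h$ is bounded, $\Phi$ is of
class~$C^1$, with
\begin{equation}
  \nabla\Phi(x)=-2\int p\,s_x(p)\,d\mu(p)\,.
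  \label{eq:gradient}
\end{equation}
Each vertex has positive mass, so a bound on $\Phi(x)$ bounds each
$s_x(\delta_k)$, and hence bounds each $x_k$ from below. The set $G$ is nonempty,
closed, and bounded above by~\eqref{eq:above}. So the sublevel sets of $\Phi$
in~$G$ are compact, and $\Phi$ has a minimizer $g$ over~$G$.

We claim that $s_g=0$, which is the conclusion. If not, continuity gives
$\int s_g\,d\mu>0$. Let $\nu$ be the probability proportional to $s_g\,d\mu$,
and let $\bar p\in\Delta$ be its mean. By~\eqref{eq:gradient}, $-\nabla\Phi(g)$
is a positive multiple of~$\bar p$. The first-order condition on the convex
set~$G$ therefore reads $\pair{x-g}{\bar p}\le0$ for all $x\in G$, that is,
$\sigma_G(\bar p)=\pair{g}{\bar p}$. But $\nu$ only charges beliefs at which $g$
falls short of~$h$, so that
\begin{equation}
  \sigma_G(\bar p)=\int\pair{g}{p}\,d\nu(p)<\int h(p)\,d\nu(p)\le h(\bar p)\,.
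  \label{eq:chain}
\end{equation}
The last inequality is the concavity of~$h$, extended by continuity from finite
to countable convex combinations. This contradicts $h\le\sigma_G$.
\end{proof}

\subsection{Splitting utility acts one at a time}
\label{sec:split}

\begin{proposition}
\label{pr:split}
Let $M$ and $L$ be c-utility act sets such that $f=\sigma_M-\sigma_L$ is convex.
Then $M=L+(M\sim L)$.
\end{proposition}

\begin{proof}
The inclusion $\supset$ holds by~\eqref{eq:star}. Let $m\in M$. The target
$\pair{m}{\cdot}-f$ is continuous, concave, and at most $\sigma_M-f=\sigma_L$.
Proposition~\ref{pr:target}, applied to~$L$, gives $l\in L$ such that $t=m-l$
satisfies $\pair{t}{\cdot}\le f$.

For any $x\in L$, the linear target $\pair{t+x}{\cdot}$ is then at most
$f+\sigma_L=\sigma_M$. Proposition~\ref{pr:target}, applied to~$M$, gives
$m'\in M$ with $\pair{t+x}{\cdot}\le\pair{m'}{\cdot}$. At the vertices this says
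$t+x\le m'$, so $t+x\in M$ because $M$ is comprehensive. Hence $t\in M\sim L$,
and $m=l+t$.
\end{proof}

The least squares problem has an economic reading, which the proof does not
need. Take any two DMs, any $m\in M$, and the target $h=\pair{m}{\cdot}-f$ for
$G=L$, without assuming that $f$ is convex. Concavity of~$h$ was used only in
the last inequality of~\eqref{eq:chain}. So either the minimizer has no
shortfall, and $m$ splits as above, or $\int h\,d\nu>h(\bar p)$. The second case
says exactly that $\VoI_L(\qq)>\VoI_M(\qq)$ for any information structure $\qq$
with law~$\nu$.

\section{Relation with the literature}
\label{sec:literature}

We compare our proof with those of De Lara in~\S\ref{sec:DL25}
and~\S\ref{sec:DL26}, and we credit the other ingredients
in~\S\ref{sec:others}.

\subsection{The proof in \cite{DL25}}
\label{sec:DL25}

In \cite[Appendix~B]{DL25}, the passage from Item~\ref{it:convex} to
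Items~\ref{it:sum} and~\ref{it:star} takes five steps.
\begin{enumerate}
\item[(a)] The function $f=\sigma_M-\sigma_L$ is extended by positive
  homogeneity, and the epigraph of the extension is shown to be closed.
\item[(b)] The representation of closed sublinear functions as support functions
  \cite[Chapter~V, Theorem~3.1.1]{HL93} yields a set $T$ with $\sigma_T=f$.
\item[(c)] The sum $L+T$ is shown to be closed.
\item[(d)] A bijection between sets and value functions, set up as an isomorphism
  of dioids, turns $\sigma_M=\sigma_{L+T}$ into $M=L+T$.
\item[(e)] A further argument replaces $T$ by $M\sim L$.
\end{enumerate}
One may drop the dioids, and merge (a) and (b) into one call to the
Fenchel--Moreau theorem. Three separate facts then remain: representation,
closedness of the sum, and uniqueness of a set with a given value function.

Proposition~\ref{pr:target} replaces all three, and its proof uses only calculus
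and compactness. We obtain the equality $M=L+T$ first, with $T=M\sim L$, so that
$\sigma_T=f$ and the closedness of $L+T$ are consequences. We keep from~(c) the
observation that the bound~\eqref{eq:above} yields compactness. Our second use
of Proposition~\ref{pr:target} plays the part of~(d).

\subsection{The proof in \cite{DL26}}
\label{sec:DL26}

The note \cite{DL26} treats DMs given by utility functions $U_M$ and $U_L$ with
finite value functions. Its Theorem~1 says that $M$ values information more
than~$L$ if and only if $M$ has the same value function as $L$ augmented by a
parallel decision problem, with utilities added. The proof keeps steps (a)
and~(b). It does not give the equality of sets, for which (c) and (d) would have
to be restored.

That result follows from Theorem~\ref{th:main}. Replace each utility
function~$U$ by the closure of
$\operatorname{co}\{U(a,\cdot)\}_a-\RR^\KK_+$, a c-utility act set with the same
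value function. The parallel problem has decision set $T=M\sim L$ and utility
$(t,k)\mapsto t_k$.

\subsection{Other sources}
\label{sec:others}

The equivalence of Items~\ref{it:weak} and~\ref{it:convex} is in
\cite{JO84,Whi24}, and the step from Item~\ref{it:convex} to
Item~\ref{it:strong} is in \cite[Lemma~3.2]{Whi24} and \cite{DL25}. Our
arguments for the easy implications are the usual ones. That a single weight
suffices to test a continuous function for convexity is classical
\cite[Chapter~III]{HLP52}.

Recognizing a summand by fitting a translate of it through each point is the
``sliding freely'' criterion for convex bodies \cite[\S3.2]{Sch14}. Polytopal
summands of unbounded sets are obtained from a convex difference of support
functions, by duality as in~(b), in the proof of \cite[Theorem~5.2]{GU20}.

Proposition~\ref{pr:target} is a statement of minimax or sandwich type, and we
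claim no novelty for the statement. It also follows from the separation argument
that is standard for the subdifferential sum rule \cite[Theorem~4.14]{CV20}, as
we show in~\S\ref{sec:separation}. The device of summing squared positive parts,
and of using these positive parts as weights, goes back to Brown and von
Neumann's proof of the minimax theorem \cite{BvN50}. Our contribution is to
reduce Theorem~\ref{th:main} to this one proposition, and to prove the
proposition by that device.

\section{Conclusion}
\label{sec:conclusion}

We asked why a DM who values information more than another must face, in effect,
a second and separate choice. One minimization gives the reason. Each of her
acts sets a target for the other DM, and we take the act of the other DM that
comes closest to this target in mean square. Any remaining shortfall would
define a distribution of beliefs that reverses the ranking of the two DMs. So
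there is no shortfall, and the difference between the two acts is an act of the
second decision problem.

\appendix

\section{Remaining proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:cycle}

\begin{proof}
Set $f=\sigma_M-\sigma_L$, a continuous function on~$\Delta$.

\medskip\noindent$\bullet$
\emph{Item~\ref{it:strong} implies Item~\ref{it:weak}.}
The constant $\EE[\qq]$ is the garbling of~$\qq$ by the trivial
$\sigma$-algebra, and $\VoI_G(\qq/\EE[\qq])=\VoI_G(\qq)$ for every DM~$G$.

\medskip\noindent$\bullet$
\emph{Item~\ref{it:weak} implies Item~\ref{it:convex}.}
Item~\ref{it:weak} says that $f(\EE[\qq])\le\EE[f(\qq)]$ for all~$\qq$. Take an
event of probability $\alpha\in(0,1)$, and let $\qq$ equal $p$ on this event and
$p'$ elsewhere. Then
\begin{equation}
  f(\alpha p+(1-\alpha)p')\le\alpha f(p)+(1-\alpha)f(p')\,,\qquad
  \forall p,p'\in\Delta\,.
  \label{eq:alpha}
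\end{equation}
If $f$ were not convex, it would exceed one of its chords somewhere. By
continuity, there would be a subsegment $[p,p']$, with $p\ne p'$, such that $f$
equals that chord at both ends and exceeds it in between. This
contradicts~\eqref{eq:alpha}.

\medskip\noindent$\bullet$
\emph{Item~\ref{it:convex} implies Item~\ref{it:star}.}
By~\eqref{eq:star}, $T=M\sim L$ is an intersection of translates of~$M$, so it
is closed, convex and comprehensive. By Proposition~\ref{pr:split}, $M=L+T$.
Hence $T$ is nonempty and, by~\eqref{eq:sum}, $\sigma_T=f$ is finite and
continuous.

\medskip\noindent$\bullet$
\emph{Item~\ref{it:star} implies Item~\ref{it:sum}.}
Take $T=M\sim L$.

\medskip\noindent$\bullet$
\emph{Item~\ref{it:sum} implies Item~\ref{it:strong}.}
Let $\qq^\flat=\EE[\qq^\sharp\mid\mathcal G]$. For each $t\in T$, we have almost
surely
\[
  \pair{t}{\qq^\flat}=\EE\big[\pair{t}{\qq^\sharp}\,\big|\,\mathcal G\big]
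  \le\EE\big[\sigma_T(\qq^\sharp)\,\big|\,\mathcal G\big]\,.
\]
Taking the supremum over a countable dense subset of~$T$, and then the
expectation, gives $\VoI_T(\qq^\sharp/\qq^\flat)\ge0$. By~\eqref{eq:sum},
\[
  \VoI_M(\qq^\sharp/\qq^\flat)
  =\VoI_L(\qq^\sharp/\qq^\flat)+\VoI_T(\qq^\sharp/\qq^\flat)
  \ge\VoI_L(\qq^\sharp/\qq^\flat)\,.\qedhere
\]
\end{proof}

\subsection{Another proof of Proposition~\ref{pr:target}}
\label{sec:separation}

The proof of Theorem~\ref{th:main} is complete without this variant. It is meant
for readers who prefer to quote the two basic separation theorems in finite
dimension \cite[Theorem~11.3 and Corollary~11.4.2]{Roc70}: two disjoint nonempty
convex sets are weakly separated by a hyperplane, and a point outside a nonempty
closed convex set is strongly separated from it.

\begin{proof}
Let $H$ be the affine hull of~$\Delta$. The convex sets
$\{(p,r)\in\Delta\times\RR\mid r>\sigma_G(p)\}$ and
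$\{(p,r)\in\Delta\times\RR\mid r\le h(p)\}$ are disjoint, so a hyperplane of
$H\times\RR$ separates them. It is not vertical, because both sets project
onto~$\Delta$, which spans~$H$. It is thus the graph of an affine function
on~$H$, which can be written $\pair{g}{\cdot}$ since $\sum_kp_k=1$. We get
$h\le\pair{g}{\cdot}\le\sigma_G$.

If $g\notin G$, some $y\ne0$ satisfies $\sup_{x\in G}\pair{x}{y}<\pair{g}{y}$.
As $G$ is comprehensive, this forces $y\ge0$. Rescaling $y$ to a belief
contradicts $\pair{g}{\cdot}\le\sigma_G$.
\end{proof}

\end{document}
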